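# When Is Copying and Averaging Optimal? Exact Global Minima of Under-parameterized Students Beyond the Erf Activation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the best approximation of a teacher network with $k$ orthonormal neurons by a student with $n<k$ neurons, for Gaussian inputs. For the erf activation, Şimşek, Bendjeddou, Gerstner and Brea found the best member of a finite family of "copy-average" critical points: it copies $n-1$ teacher neurons and averages the rest. We prove that for every monotone, Lipschitz, non-affine activation, this strategy is the exact global optimum among students of any depth whose first layer has width $n$. The averaging neuron uses a smoothed activation. The result holds in an explicit range, roughly $n\le k/2$. For large $k$ it holds up to a sharp ratio $\gamma_\sigma\in[2/3,1)$, which we give in closed form, and we also identify the optimum above this ratio. We then determine the global minimum among shallow ReLU students for every $k>n$, once $n$ exceeds an absolute constant. This minimum is unique up to symmetries and has no averaging neuron. Copying and averaging is therefore a universal optimum for the first layer of an unrestricted student, but not for shallow networks with a fixed activation.

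## 1 Introduction

A student that is narrower than its teacher must decide how to spend its neurons. Şimşek et al. [1] studied this decision for a teacher with orthonormal incoming vectors and unit outgoing weights. Their main result (Theorem 5.5 of [1]) concerns shallow erf students in which each neuron either copies one teacher neuron or averages a group of them. Within this family, the loss is smallest with $n-1$ copies and one average. They conjectured that this point is globally optimal when $n/k$ is small. On the basis of ReLU experiments, they also suggested that the structure is universal across activations.

We settle the conjecture and determine in what sense the structure is universal. The starting point is that a student sees its input only through an $n$-dimensional subspace, and we solve the optimization problem over this subspace exactly. Our contributions are as follows.

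- For a general activation, the copy-average function is the unique global optimum, up to permutations, among all functions of $n$ linear features, in an explicit range of widths (Theorem 4.1). This removes three restrictions from the theorem of [1]: the activation, the finite family of competitors, and the depth of the student.
- For large $k$ and all $n<k$, the optimal subspace is exactly of copy-average type or exactly of perturbed-copy type. The transition occurs at an explicit ratio $\gamma_\sigma$ (Theorem 4.2).
- Shallow erf students attain the copy-average optimum, which gives the conjecture of [1]. Shallow tanh and sigmoid students attain it up to $O(1/k)$ (Corollaries 5.1 and 5.2).
- For shallow ReLU students with $n_0\le n<k$, we find the global minimum over all weights, with outgoing weights of either sign. Every neuron has correlation $1-O(1/n)$ with its own teacher neuron, however small $n/k$ is (Theorem 5.3).

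### 1.1 Related Work

The closest work is [1], from which we take the problem and the notions of copy-average and perturbed-copy solutions. The latter were observed there numerically. Symmetric averaging solutions go back to Saad and Solla [2] for erf and Tian [3] for ReLU. For orthonormal ReLU teachers, spurious minima of students with $n\ge k$ are studied in [4, 5, 6]. Training dynamics for orthogonal teachers are analyzed under the correlation loss in [7] and for wide students in [8]. These works do not identify the global minimum of the square loss for $1<n<k$.

Reducing best approximation by linear features to a problem over subspaces is classical in ridge approximation [9, 10]. Bietti, Bruna and Pillaud-Vivien [11] develop this reduction for Gaussian multi-index models, and our Lemma 3.2 is an instance of it. What we add is the solution of the reduced problem. Hermite expansions have also been used to find optimal two-layer autoencoders [12].

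Our ReLU proof borrows the arc-cosine kernel [13], the tensor form of the loss [14], and the construction of critical points in symmetric subspaces [5]. It also uses the tangent-line bound familiar from energy minimization on spheres [15].

## 2 Setup

**Teacher network:** The input is $x\sim\mathcal N(0,I_d)$, and $1\le n<k\le d$. After a rotation, the unit-orthonormal teacher is $f^*(x)=\sum_{j=1}^k\sigma(x_j)$, with incoming vectors $e_1,\dots,e_k$.

**Student networks:** A *shallow student* is $f(x)=\sum_{i=1}^n a_i\sigma(w_i\cdot x)$. A *general student* is $f(x)=F(w_1\cdot x,\dots,w_n\cdot x)$ with $F$ measurable. General students include feed-forward networks of any depth, with any biases and activations, whose first hidden layer has $n$ neurons.

**Optimal loss:** The loss is $L(f)=\mathbb E[(f(x)-f^*(x))^2]$. Its infimum is $L^*(n,k)$ over shallow students and $L^*_{\rm gen}(n,k)$ over general students. Functions that agree almost everywhere are identified.

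**Notation:** We write $\mathbf 1_A=\sum_{j\in A}e_j$, $\mathbf 1=\mathbf 1_{[k]}$, $\mathbf 1_{\le n}=\mathbf 1_{[n]}$ and $\mathbf 1_{>n}=\mathbf 1-\mathbf 1_{\le n}$. Matrices and tensors carry the Frobenius norm. Throughout, $m=k-n+1$ and $Z\sim\mathcal N(0,1)$.

## 3 Foundations & Subspace Formulation

Suppose $\mathbb E\,\sigma(Z)^2<\infty$, and let $c_p$ be the coefficients of $\sigma$ in the orthonormal Hermite basis. For jointly Gaussian standard variables with correlation $t$, we have $\mathbb E[\sigma(Z)\sigma(Z')]=\sum_p c_p^2t^p$. Define
$$\phi(t)=\sum_{p\ge3}c_p^2t^p,\qquad B=\sum_{p\ge3}c_p^2,\qquad D=\sum_{p\ge3}p\,c_p^2 .$$

**Assumption 3.1.** (i) $c_1\neq0$ and $B>0$. (ii) $D<\infty$.

Every monotone, Lipschitz, non-affine activation satisfies both parts. Indeed, $c_1=\mathbb E\sigma'(Z)\ne0$, the function is not a polynomial, and $D\le\mathbb E\sigma'(Z)^2$. This covers erf, tanh, sigmoid, softplus and ReLU.

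For an $n$-dimensional subspace $W\subset\mathbb R^k$, let $P$ be the $k\times k$ orthogonal projection onto $W$. Put $R=I-P$ and $f_W=\mathbb E[f^*\mid Px_{\le k}]$, which is a general student.

**Lemma 3.2.** *Let $f$ be a general student, and let $W$ contain the projections of its incoming vectors onto $\mathbb R^k$. Then*
$$L(f)=(k-n)(c_2^2+B)+\mathcal E(P)+\mathbb E(f-f_W)^2,\qquad \mathcal E(P)=c_1^2|R\mathbf 1|^2+nB-\sum_{j,l}\phi(P_{jl}).$$

*Proof.* The student is a function of $(Px_{\le k},x_{>k})$, and the conditional expectation of $f^*$ given these variables is $f_W$. Hence $L(f)=\mathbb E(f^*)^2-\mathbb Ef_W^2+\mathbb E(f-f_W)^2$.

Obtain $x'$ from $x$ by resampling its component orthogonal to $W$. Then $x_j$ and $x'_l$ have correlation $P_{jl}$, and $\sum_{j,l}P_{jl}^2=n$. Therefore
$$\mathbb Ef_W^2=\mathbb E[f^*(x)f^*(x')]=k^2c_0^2+c_1^2|P\mathbf 1|^2+nc_2^2+\sum_{j,l}\phi(P_{jl}).$$
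Subtract this from $\mathbb E(f^*)^2=k^2c_0^2+k(c_1^2+c_2^2+B)$. ∎

The optimal general students are thus exactly the functions $f_W$ whose projection minimizes $\mathcal E$. Such projections exist by compactness.

We control $\mathcal E$ through the diagonal entries $q_j=P_{jj}$. They satisfy $|Pe_j|^2=q_j$, $|Re_j|^2=1-q_j$ and $\sum_{l\ne j}P_{jl}^2=q_j(1-q_j)$. Set
$$S=\{j:q_j>\tfrac12\},\quad H=[k]\setminus S,\quad \tau=\sum_{S}(1-q_j),\quad \mu=\sum_Hq_j,\quad r=|R\mathbf 1| .$$
Since $\operatorname{tr}P=n$, we have $\mu-\tau=n-|S|$.

**Lemma 3.3.** *Let $\chi(t)=\sum_{p\ge3}c_p^2t^{p-1}$. For every $A\subset[k]$ and every $i\in[k]$,*
$$\sum_{j,l\in A}\phi(P_{jl})\le\sum_{j\in A}\chi(q_j),\qquad \sum_{l\ne i}|\phi(P_{il})|\le B\,(q_i(1-q_i))^{3/2}.$$

*Proof.* We have $|P_{jl}|^{p-2}\le(q_jq_l)^{(p-2)/2}\le\frac12(q_j^{p-2}+q_l^{p-2})$. Multiply by $c_p^2P_{jl}^2$ and sum, using $\sum_lP_{jl}^2=q_j$. The second bound follows from $|\phi(t)|\le B|t|^3$. ∎

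## 4 Copy-Average Global Optima

Two kinds of subspace compete. With $\xi=m^{-1/2}\sum_{j=n}^ke_j$, the *copy-average* and *perturbed-copy* subspaces are
$$W_{\rm CA}=\operatorname{span}(e_1,\dots,e_{n-1},\xi),\qquad W_t=\operatorname{span}\{e_i+t\mathbf 1_{>n}:i\le n\}.$$
The best student on $W_{\rm CA}$ is
$$f_{\rm CA}(x)=\sum_{j<n}\sigma(x_j)+m\,\sigma_m(\xi\cdot x),\qquad \sigma_m(z)=\mathbb E\,\sigma\!\left(z/\sqrt m+\sqrt{1-1/m}\,Z\right),$$
and $\mathcal E(P_{\rm CA})=B-m^2\phi(1/m)$.

**Theorem 4.1.** *Suppose that Assumption 3.1 (i) holds and that*
$$k\ge\max\{2n+9+B/c_1^2,\ n+26\}.$$
*Then $f_{\rm CA}$ is the unique optimal general student, up to permutations of the teacher neurons, and*
$$L^*_{\rm gen}(n,k)=(k-n)c_2^2+mB-m^2\phi(1/m).\tag{1}$$

The proof is in Appendix A. For erf and ReLU, $B/c_1^2$ equals $\pi/3-1$ and $1-3/\pi$ respectively, so $k\ge\max\{2n+10,n+26\}$ suffices.

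For large teachers we can treat every student width. Define
$$\gamma_\sigma=1-B/D .$$
Since $D\ge3B$, we have $\gamma_\sigma\ge2/3$. For ReLU, $\gamma_\sigma=1/(\pi-2)\approx0.876$. For erf, $\gamma_\sigma=(2\sqrt3-\pi)/(2\sqrt3-3)\approx0.695$.

**Theorem 4.2.** *Suppose that Assumption 3.1 holds, and let $\varepsilon>0$. There is $k_0(\sigma,\varepsilon)$ such that the following holds for all $k\ge k_0$ and $1\le n<k$. Up to a permutation of the teacher neurons, every optimal general student is either*

*(a) $f_{\rm CA}$, or*

*(b) $f_{W_t}$ for some $t$ with $|nt-1|\le\varepsilon$.*

*Alternative (a), and hence (1), holds if $n/k\le\gamma_\sigma-\varepsilon$. Alternative (b) holds if $n/k\ge\gamma_\sigma+\varepsilon$. In all cases,*
$$\Big|L^*_{\rm gen}(n,k)-(k-n)(c_2^2+B)-\min\{B,\,D(1-n/k)\}\Big|\le\varepsilon .$$

The proof is in Appendix B. The threshold has a simple origin. The linear part of the teacher forces $W$ to nearly contain $\mathbf 1$. The student can achieve this by giving up one copy, at a cost of about $B$, or by tilting all its copies, at a cost of about $D(1-n/k)$.

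## 5 Approximation Error of Shallow Networks

The function $f_{\rm CA}$ has one hidden layer, but its last neuron uses $\sigma_m$ in place of $\sigma$. Whether a shallow student can imitate this neuron depends on the activation.

### 5.1 Sigmoidal Networks

For $\sigma(z)=\operatorname{erf}(z/\sqrt2)$, Gaussian smoothing only rescales the argument: $\sigma_m(z)=\sigma(z/\sqrt{2m-1})$. So $f_{\rm CA}$ is exactly the $(n-1)$-copy-$1$-average network of [1].

**Corollary 5.1.** *Let $\sigma$ be erf. Suppose that $k\ge\max\{2n+10,n+26\}$, or that $k\ge k_0$ and $n/k\le\gamma_\sigma-\varepsilon$. Up to permutations and sign flips $(w_i,a_i)\mapsto(-w_i,-a_i)$, the unique optimal shallow student has neurons*
$$(e_1,1),\ \dots,\ (e_{n-1},1),\ (\xi/\sqrt{2m-1},\,m).$$
*Moreover, $L^*(n,k)=L^*_{\rm gen}(n,k)=\frac m3-\frac{2m^2}\pi\arcsin\frac1{2m}$.*

The first condition holds whenever $n<k/26$, so this proves the conjecture of [1].

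**Corollary 5.2.** *Let $\sigma$ be tanh or the sigmoid, and let $k\to\infty$ with $n/k\le\gamma_\sigma-\varepsilon$. Then $L^*(n,k)=L^*_{\rm gen}(n,k)+O(1/k)$. This accuracy is attained by $n-1$ copies together with the neuron $\big(c_1\xi/(\sigma'(0)\sqrt m),\,m\big)$. For any shallow students with loss $L^*(n,k)+o(1)$, the projections of Lemma 3.2 satisfy $\|P-P_{\rm CA}\|\to0$ after permuting the teacher neurons.*

Both corollaries are proved in Appendix C.

### 5.2 ReLU Networks

For large $m$, the function $\sigma_m$ is nearly affine, and a single ReLU neuron cannot imitate it. The optimal shallow student then has a different structure.

**Theorem 5.3.** *Let $\sigma$ be ReLU. There is an absolute constant $n_0$ such that, for all $n_0\le n<k\le d$, the minimum over shallow students is attained. It is unique up to permutations of student and teacher neurons and positive rescalings of neurons. It equals $\sum_{i\le n}\sigma(w_i\cdot x)$ with*
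$$w_i=\alpha\Big(e_i-\frac{\mathbf 1_{\le n}}n\Big)+\frac{v_+\mathbf 1_{\le n}+v_-\mathbf 1_{>n}}n.\tag{2}$$
*Uniformly in $k$ and $d$, we have $\alpha=\frac kn(1+O(1/n))$, $v_\pm=1+O(1/n)$, and*
$$\frac{w_i\cdot e_i}{|w_i|}=1-O(1/n),\qquad L^*(n,k)=\frac{\pi-2}{4\pi}\,\frac{k(k-n)}n\,\big(1+O(1/n)\big).$$

The proof is in Appendix D. The ReLU experiments of [1] show an averaging neuron at small $n/k$, with $n\le12$. By Theorem 5.3, that pattern disappears from the global minimum for wide students. Since $c_2^2+B=(\pi-2)/(4\pi)$ for ReLU, the best shallow student is also worse than the best general student by a factor asymptotic to $k/n$.

## 6 Conclusion & Future Directions

For all the activations considered in [1], the best first layer copies $n-1$ teacher neurons and averages the rest, up to a sharp width ratio of at least $2/3$. Shallow sigmoidal students realize this optimum exactly or nearly. Wide shallow ReLU students do best by using every neuron as a perturbed copy.

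Several questions are not resolved here. We have not computed $k_0$ or $n_0$. The ratio $\gamma_\sigma$ is sharp for general students, but for shallow sigmoidal students we prove only that the range below it is sufficient. We have not determined the shallow optimum for softplus, and teachers with unequal outgoing weights remain to be studied.

## A Proof of Theorem 4.1

Rescale $\sigma$ so that $B=1$, and let $\omega(t)=t-\chi(t)$. On $[0,1]$ this function is concave, vanishes at $0$, and is at least $t(1-t)$. For $h\ge1$, the quantity $h\,\omega(1/h)=1-\sum_{p\ge3}c_p^2h^{2-p}$ is strictly increasing and lies in $[1-1/h,1)$. Also $\mathcal E(P_{\rm CA})=m\,\omega(1/m)$.

Suppose $\mathcal E(P)\le m\,\omega(1/m)$. We show that $P=P_{\rm CA}$ up to a permutation. Lemma 3.3 gives
$$1>\mathcal E(P)\ge Y+\sum_H\omega(q_j),\qquad Y:=c_1^2r^2+\sum_Sq_j(1-q_j).\tag{3}$$
Thus $\tau\le2Y<2$, and $|S|=n+\tau-\mu\le n+1$. By the hypothesis on $k$, the size $h=|H|$ satisfies $h\ge25$ and $h\ge n+8+c_1^{-2}$.

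Let $\delta=|R\mathbf 1_H|^2/h$. Since $\sum_S1/q_j\le|S|+2\tau\le n+5$, Cauchy–Schwarz gives
$$h\delta\le\Big(r+\sum_S\sqrt{1-q_j}\Big)^2\le(c_1^{-2}+n+5)\,Y\le(h-3)\,Y.\tag{4}$$
With $z_0=\sqrt{(1-\delta)/h}\le1/5$, we also have
$$\sum_H\sqrt{q_j}\ge|P\mathbf 1_H|=hz_0.\tag{5}$$

Consider $g(z)=\omega(z^2)=\sum_{p\ge3}c_p^2(z^2-z^{2p-2})$. For $N\ge4$ and $0\le z\le2^{-1/2}$,
$$z^N-z_0^N-Nz_0^{N-1}(z-z_0)=(z-z_0)^2\sum_{i=0}^{N-2}(i+1)z_0^iz^{N-2-i}\le\frac{(z-z_0)^2}{2(1-\sqrt2/5)^2}\le(z-z_0)^2 .$$
So on this interval $g$ lies above its tangent at $z_0$. The tangent has nonnegative slope, because $Nz_0^{N-2}\le2$. By (5) and the concavity of $\omega$,
$$\sum_H\omega(q_j)\ge h\,\omega\big((1-\delta)/h\big)\ge(1-\delta)\,h\,\omega(1/h)\ge h\,\omega(1/h)-\delta .$$
Combining this with (3) and (4) yields
$$\mathcal E(P)\ge h\,\omega(1/h)+3Y/h.\tag{6}$$

Cauchy–Schwarz in (5) gives $\mu\ge1-\delta$. If $|S|\ge n$, then $2Y\ge\tau\ge\mu\ge1-\delta\ge1-Y$. Hence $Y\ge1/3$, and (6) gives $\mathcal E(P)\ge1$, a contradiction.

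Therefore $h\ge m$, and (6) forces $h=m$ and $Y=0$. This means that $W$ contains $\mathbf 1$ and the $n-1$ vectors $e_j$ with $j\in S$. So $W=W_{\rm CA}$ up to a permutation, and Lemma 3.2 completes the proof. ∎

## B Proof of Theorem 4.2

We consider sequences with $k\to\infty$ and $n/k\to\gamma\in[0,1]$, and projections satisfying
$$\limsup\mathcal E(P)\le\mathcal E_*:=\min\{B,\,D(1-\gamma)\}.\tag{7}$$

Minimizers satisfy (7). First, $\mathcal E(P_{\rm CA})<B$, which suffices if $\gamma=0$. Second, the projection onto $W_{1/n}$ is
$$\operatorname{diag}(\mathbf 1_{\le n})-\mathbf 1_{\le n}\mathbf 1_{\le n}^\top/n+\mathbf 1\mathbf 1^\top/k.$$
Put $\vartheta=1/n-1/k$. This projection fixes $\mathbf 1$, has $n$ entries equal to $1-\vartheta$, and has $n(n-1)$ entries equal to $-\vartheta$. Its other entries are positive. Its value of $\mathcal E$ is therefore at most $Dn\vartheta+Bn^2\vartheta^3\le D(1-n/k)+B/n$.

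### B.1 Two Possible Limits

**Lemma B.1.** *Assume (7), and let $\epsilon=\max_j\min(q_j,1-q_j)$. Along a subsequence, $\mathcal E(P)\to\mathcal E_*$, $r\to0$, $\epsilon\to0$, and one of the following holds:*

*(a) $|S|=n-1$, $\tau\to0$ and $\gamma\le\gamma_\sigma$;*

*(b) $|S|=n$, $\tau\to1-\gamma$ and $\gamma\ge\gamma_\sigma$.*

*Proof.* By Lemma 3.3, $\mathcal E(P)\ge c_1^2r^2+\sum_j\psi(q_j)$, where
$$\psi(t)=Bt-\phi(t)-B(t(1-t))^{3/2}.$$
Since $\phi(t)\le Bt^3$, we have $\psi(t)\ge\frac B2t(1-t)$. Moreover $\psi(t)/t\to B$ as $t\to0$, and $\psi(t)/(1-t)\to D-B$ as $t\to1$.

Let $S'=\{j:q_j\ge1-k^{-1/2}\}$ and $H'=\{j:q_j\le k^{-1/2}\}$, and let $M$ contain the remaining indices. Put $\tau'=\sum_{S'}(1-q_j)$ and $\mu'=\sum_{H'}q_j$. Then $r,\tau',\mu'$ are bounded and $|M|=O(\sqrt k)$. From $\sum_jq_j=n$ we get $|S'|/k\to\gamma$ and $|H'|/k\to1-\gamma$. Pass to a subsequence on which $\tau'\to\bar\tau$ and $\mu'\to\bar\mu$. Then
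$$\mathcal E(P)\ge c_1^2r^2+\frac B2\sum_Mq_j(1-q_j)+(D-B)\bar\tau+B\bar\mu-o(1).\tag{8}$$

The limits obey two constraints. The triangle and Cauchy–Schwarz inequalities give
$$|H'|(1-\mu')\le|R\mathbf 1_{H'}|^2\le\big(r+\sqrt{|M|}+\sqrt{|S'|\tau'}\big)^2,$$
so $(1-\gamma)(1-\bar\mu)\le\gamma\bar\tau$. Next, $kq_j\ge(Pe_j\cdot\mathbf 1)^2=(1-(R\mathbf 1)_j)^2$. Summing over $H'$ gives $\sqrt{k\mu'}\ge\sqrt{|H'|}-r$, so $\bar\mu\ge1-\gamma$.

Set $y=\min\{1,\bar\tau/(1-\gamma)\}$, with $y=1$ if $\gamma=1$. Then $\bar\tau\ge(1-\gamma)y$, and the two constraints give $\bar\mu\ge1-\gamma y$. Hence
$$(D-B)\bar\tau+B\bar\mu\ge(1-y)B+yD(1-\gamma)\ge\mathcal E_* .$$
By (7) and (8), both inequalities are equalities. It follows that $\bar\tau=(1-\gamma)y$, $\bar\mu=1-\gamma y$, $\mathcal E(P)\to\mathcal E_*$, $r\to0$ and $\sum_Mq_j(1-q_j)\to0$.

The last limit implies $\epsilon\to0$, $\tau\to\bar\tau$ and $\mu\to\bar\mu$. The integer $n-|S|=\mu-\tau$ thus converges to $1-y$, so $y\in\{0,1\}$. The value $y=0$ requires $B\le D(1-\gamma)$ and gives (a). The value $y=1$ requires the reverse inequality and gives (b). ∎

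### B.2 Exactness of the Copy-Average Limit

**Lemma B.2.** *In case (a), label the teacher neurons so that $S=[n-1]$. Then $\|P-P_{\rm CA}\|\to0$, and eventually*
$$\mathcal E(P)-\mathcal E(P_{\rm CA})\ge c\,\|P-P_{\rm CA}\|^2$$
*for some $c=c(\sigma)>0$.*

*Proof.* Here $|H|=m$, $\mu=1+\tau$ and $m/k\to1-\gamma\ge1-\gamma_\sigma>0$. Put $\delta=|R\xi|^2$. Then
$$\delta\le2(r^2+n\tau)/m=O(r^2+\tau),\qquad\|P-P_{\rm CA}\|^2=2\operatorname{tr}(RP_{\rm CA})=2(\tau+\delta).$$

We split $\sum_{j,l}\phi(P_{jl})$ into three parts. The diagonal entries in $S$ contribute $(n-1)B-(D-o(1))\tau$. By Lemma 3.3, the off-diagonal entries with an index in $S$ contribute at most $2B\sqrt\epsilon\,\tau$, and the block $H\times H$ contributes at most $\sum_H\chi(q_j)$.

Since $\sum_H\sqrt{q_j}\ge|P\mathbf 1_H|\ge\sqrt m(1-\delta)$, we have $\sum_H(\sqrt{q_j}-m^{-1/2})^2\le\tau+2\delta$. Consequently
$$\sum_H(q_j-1/m)^2\le(2\epsilon+2/m)(\tau+2\delta).$$
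Now $\chi'(1/m)\to0$, and $\chi''$ is bounded on $[0,1/2]$. Taylor's formula gives $\sum_H\chi(q_j)\le m^2\phi(1/m)+o(1)(\tau+\delta)$. Adding the three parts,
$$\mathcal E(P)\ge\mathcal E(P_{\rm CA})+(1-o(1))(c_1^2r^2+D\tau).\qquad∎$$

### B.3 Exactness of the Perturbed-Copy Limit

**Lemma B.3.** *In case (b), label the teacher neurons so that $S=[n]$. If each $P$ minimizes $\mathcal E$, then eventually $W=W_t$, with $nt\to1$.*

*Proof.* Since $D<\infty$, the function $\phi$ is $C^1$ on $[-1,1]$. Define
$$N(P)=c_1^2\mathbf 1\mathbf 1^\top+\big(\phi'(P_{jl})\big)_{j,l}.$$
The first-order condition on the manifold of rank-$n$ projections is $PN(P)R=0$.

Because $|\phi'(t)|\le Dt^2$, the absolute off-diagonal row sums of $(\phi'(P_{jl}))$ are at most $D\epsilon$. Thus $N(P)=c_1^2\mathbf 1\mathbf 1^\top+D\operatorname{diag}(\mathbf 1_S)+o(1)$ in operator norm.

A unit vector $z\in W$ has $\sum_Hz_j^2\le\mu=\tau$. A unit vector $z\in W^\perp$ has $\sum_Sz_j^2\le\tau$ and $|z\cdot\mathbf 1|\le r$. Since $\tau\to1-\gamma\le1/3$, the eigenvalues of $N(P)$ on $W$ eventually exceed those on $W^\perp$ by at least $D/4$. For any rank-$n$ projection $P'$ we have $\operatorname{tr}(P(I-P'))=\operatorname{tr}(RP')=\frac12\|P-P'\|^2$. Therefore
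$$\langle N(P),P-P'\rangle\ge\tfrac D8\|P-P'\|^2.$$

Now let $P'$ be the image of $P$ under a permutation preserving $S$. It is also a minimizer, so the same inequality holds with the roles exchanged. Adding the two gives
$$\sum_{j,l}\big(\phi'(P_{jl})-\phi'(P'_{jl})\big)(P_{jl}-P'_{jl})\ge\tfrac D4\|P-P'\|^2.\tag{9}$$

Apart from the diagonal in $S$, all entries of $P$ and $P'$ have size at most $\sqrt\epsilon$. Since $\phi''(0)=0$, they contribute $o(1)\|P-P'\|^2$ to (9). For diagonal entries $1-\epsilon\le q<q'\le1$, convexity of $\phi'$ on $[0,1]$ gives
$$(\phi'(q')-\phi'(q))(q'-q)\le\frac{D-\phi'(q)}{1-q}(q'-q)^2\le4\big(D-\phi'(1-\epsilon)\big)\big(\sqrt{1-q}-\sqrt{1-q'}\big)^2 .$$
By the reverse triangle inequality, $\big|\sqrt{1-P_{jj}}-\sqrt{1-P'_{jj}}\big|\le|(P-P')e_j|$. So these entries also contribute $o(1)\|P-P'\|^2$. The bounds are uniform in the permutation, and (9) eventually forces $P'=P$ for every permutation preserving $S$.

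By this symmetry, $P(e_i-e_l)=(P_{11}-P_{12})(e_i-e_l)$ for $i,l\le n$, and $P_{11}-P_{12}\to1$. Hence $e_i-e_l\in W$. Also $P\mathbf 1_{\le n}$ is a combination of $\mathbf 1_{\le n}$ and $\mathbf 1_{>n}$, and $\mathbf 1_{\le n}\cdot P\mathbf 1_{\le n}\ge n(1-\tau)>0$. It follows that $W=W_t$ for some $t$. Finally,
$$r^2=\min_\lambda\big[n(1-\lambda)^2+(k-n)(1-\lambda nt)^2\big]\to0,$$
which forces $nt\to1$. ∎

*Proof of Theorem 4.2.* Suppose the theorem fails along a sequence with $k\to\infty$. Pass to a subsequence on which $n/k$ converges. Lemmas B.1–B.3 and Lemma 3.2 show that all the conclusions eventually hold along a further subsequence, a contradiction. ∎

## C Sigmoidal Networks

*Proof of Corollary 5.1.* For erf, $\sum_pc_p^2t^p=\frac2\pi\arcsin(t/2)$ [2]. Theorems 4.1 and 4.2 give the loss and show that every optimal student computes $f_{\rm CA}$, up to a permutation. It remains to identify the parameters.

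Let $(w_l^*,a_l^*)$ be the listed neurons. Comparing third derivatives at $0$ gives $\sum a_iw_i^{\otimes3}=\sum a_l^*(w_l^*)^{\otimes3}$. The right side has rank $n$ as a $d\times d^2$ matrix, so the $w_i$ form a basis of $W_{\rm CA}$ and all $a_i\neq0$. Contracting with the dual basis shows that each $w_iw_i^\top$ is diagonal in the orthogonal basis $(w_l^*)$. After relabeling, $w_i=\lambda_iw_i^*$. The first and third derivatives then give $a_i\lambda_i=a_i^*=a_i\lambda_i^3$, so $\lambda_i=\pm1$. ∎

*Proof of Corollary 5.2.* Here $\sigma-c_0$ is odd, so $c_2=0$, and $\sigma'''$ is bounded. Write $Z=\xi\cdot x$. By Taylor's formula, the proposed neuron is within $O(m^{-1/2})$ of $mc_0+c_1\sqrt m\,Z$ in $L^2$.

The Hermite coefficients of $\sigma_m$ are $c_pm^{-p/2}$. So the squared distance from $m\sigma_m(Z)$ to the same affine function is $m^2\phi(1/m)\le B/m$. Since $m\ge(1-\gamma_\sigma)k$, Lemma 3.2 and Theorem 4.2 give the first two claims.

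Nearly optimal students satisfy (7) along every subsequence on which $n/k$ converges, with $\gamma<\gamma_\sigma$. Lemmas B.1 and B.2 give the last claim. ∎

## D Proof of Theorem 5.3

Notation in this appendix is local. All $O(\cdot)$ and $o(\cdot)$ terms refer to $n\to\infty$, uniformly in $k>n$ and $d\ge k$, and we take $n$ large.

### D.1 A Decomposition of the Loss

By homogeneity, write the student as $\sum a_i\sigma(u_i\cdot x)$ with $|u_i|=1$ and $a_i\in\mathbb R$. For unit vectors with inner product $t$, the arc-cosine formula [13] reads
$$4\pi\,\mathbb E[\sigma(u\cdot x)\sigma(u'\cdot x)]=2+\pi t+\kappa(t),\qquad\kappa(t)=2\big(\sqrt{1-t^2}+t\arcsin t-1\big).$$
Here $\kappa'(t)=2\arcsin t$. Thus $\kappa$ is convex, and $\kappa(t)=\sum_{p=2,4,\dots}\kappa_pt^p$ with $\kappa_p>0$ and $\kappa_2=1$. Put $\beta=\kappa(1)=\pi-2$ and
$$s=\sum_ia_i,\quad v=\sum_ia_iu_i,\quad E_p=\sum_ia_iu_i^{\otimes p}-\sum_{j\le k}e_j^{\otimes p},\quad K(u)=\sum_{j\le k}\kappa(u\cdot e_j).$$
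Note that $K\le\beta$ on the unit sphere. The scaled loss $\ell=4\pi L$ is
$$\ell=2(s-k)^2+\pi|v-\mathbf 1|^2+\sum_p\kappa_p\|E_p\|^2.$$

Define
$$a=\frac{2k+\beta}{2n+\beta}>1,\qquad \ell_0=\beta(k-n)a,\qquad \Lambda=2(a-1)s-na^2+k.$$
Then $a=\frac kn(1+O(1/n))$ and $2(s-k)^2+\beta\Lambda=\ell_0+2(s-na)^2$. Hence
$$\ell-\ell_0=2(s-na)^2+\pi|v-\mathbf 1|^2+\Gamma,\qquad\Gamma=\sum_p\kappa_p\big(\|E_p\|^2-\Lambda\big).\tag{10}$$
Expanding the squares gives
$$\Gamma=\beta\sum_i(a_i-a)^2+\sum_{i\ne l}a_ia_l\,\kappa(u_i\cdot u_l)+2\sum_ia_i\big(\beta-K(u_i)\big).\tag{11}$$

**A test student.** With $\vartheta=1/n-1/k$, take $a_i=a$ and $u_i=(e_i-\mathbf 1_{\le n}/n+\mathbf 1/k)/\sqrt{1-\vartheta}$. Then
$$u_i\cdot e_i=\sqrt{1-\vartheta},\qquad u_i\cdot u_l=-\frac{\vartheta}{1-\vartheta}\quad(i\ne l),\qquad v=(1+O(\vartheta))\mathbf 1.$$
Both $k\vartheta$ and $na\vartheta$ equal $(a-1)(1+O(1/n))$. The function $\kappa(t)-t^2$ is nonnegative and has derivative at most $\beta$ on $[0,1]$, so $\beta-K(u_i)\le\beta(1-\sqrt{1-\vartheta})$. Substituting in (10) and (11),
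$$\ell-\ell_0\le(1+O(1/n))\big[(a-1)^2+\beta(a-1)\big].\tag{12}$$

Call a student *good* if its loss is at most that of the test student. The bracket in (12) is at most $a^2$, and $\beta(a-1)\le\beta a^2/4<0.29a^2$. So every good student satisfies
$$\ell-\ell_0\le\min\{1.1a^2,\ (a-1)^2+0.3a^2\}.\tag{13}$$

### D.2 Good Students Have Positive Outgoing Weights

**Lemma D.1.** *A good student has $a_i>0$ for all $i$. Moreover, $|s-na|+|v-\mathbf 1|=O(a)$, and $\kappa(u_i\cdot u_l)\le1.1$ for $i\ne l$.*

*Proof.* Let $n_+$ be the number of positive weights and $n_-=n-n_+$. The matrix $T=\sum a_iu_iu_i^\top$ has trace $s$ and at most $n_+$ positive eigenvalues. Let $\lambda_1\ge\dots\ge\lambda_{n_+}\ge0$ be the positive parts of its $n_+$ largest eigenvalues, and put $X=\sum_i(\lambda_i-a)^2$. Then $\sum\lambda_i\ge s$. Using the identity $z^2-2z=(z-a)^2+2(a-1)z-a^2$,
$$\|E_2\|^2\ge\sum_i(\lambda_i^2-2\lambda_i)+k\ge\Lambda+X+n_-a^2.$$

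Let $Q$ project onto the orthogonal complement of $\{u_i:a_i\le0\}$, and put $b_i=a_i|Qu_i|^2$ for $a_i>0$. Since $I-Q$ has rank at most $n_-$,
$$\sum_ib_i=s-\operatorname{tr}((I-Q)T)\ge s-n_-a-\sqrt{n_-X}.$$
For even $p\ge4$, apply $Q$ to the first two indices of $E_p$. This does not increase its norm, and it removes all neurons with $a_i\le0$. After the projection:

- The student tensor has squared norm at least $\sum b_i^2$, because all cross terms are nonnegative.
- The teacher tensor has squared norm $\sum_{j\le k}Q_{jj}^2\ge k-2n_-$.
- Their inner product is $\sum_{a_i>0}a_i\sum_{j\le k}(Qu_i\cdot e_j)^2(u_i\cdot e_j)^{p-2}\le\sum b_i$.

It follows that
$$\|E_p\|^2-\Lambda\ge n_-a^2-2(a-1)\big(n_-a+\sqrt{n_-X}\big)-2n_-\ge-X-2n_-a^2.$$
The last step uses $2(a-1)\sqrt{n_-X}\le n_-(a-1)^2+X$ and $a\ge1$. Since $\sum_{p\ge4}\kappa_p=\pi-3<0.15$, we obtain
$$\Gamma\ge0.85X+0.7n_-a^2.\tag{14}$$

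Now (10) and (13) give $|s-na|+|v-\mathbf 1|=O(a)$. In particular, $s>0$, $n_+\ge1$, and
$$|v|^2/s\le\big(1+O(\sqrt{a/n})\big)^2=1+o(a).$$
The quadratic form
$$(z,z_0)\mapsto\sum_ia_i(u_i\cdot z+z_0)^2=z^\top(T-vv^\top/s)z+s(z_0+v\cdot z/s)^2$$
has positive index at most $n_+$. So $T-vv^\top/s$ has at most $n_+-1$ positive eigenvalues, and Weyl's inequality gives $\lambda_{n_+}\le|v|^2/s$. Hence $X\ge(a-1)^2-o(a^2)$. If $n_-\ge1$, then (14) gives $\Gamma\ge(a-1)^2+(0.55-o(1))a^2$, contradicting (13).

All weights are therefore positive, and every term in (11) is nonnegative. For $i\ne l$, using $\kappa\le\beta$,
$$1.1a^2\ge\kappa(u_i\cdot u_l)\big[(a_i-a)^2+(a_l-a)^2+2a_ia_l\big]=\kappa(u_i\cdot u_l)\big[(a_i+a_l-a)^2+a^2\big].$$
This proves the last claim. ∎

The good students form a nonempty compact set, so the minimum is attained. It is at least $\ell_0$ by (10) and (11), and at most $\ell_0(1+O(1/n))$ by (12). This proves the formula for $L^*(n,k)$.

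### D.3 A Symmetric Critical Point

Minimize $\ell$ over students of the form (2) with $\alpha\ge0$. This family contains the test student, and the term $2(s-k)^2$ is coercive on it. So a minimizer $\theta^*$ exists and is good. By Lemma D.1, its vectors $w_i$ are nonzero and distinct, because $\kappa(1)>1.1$. In particular $\alpha>0$.

For real $\alpha$, the configurations (2) are exactly those fixed by the following symmetries of the loss:

- simultaneous permutations of the neurons and the first $n$ coordinates;
- permutations of the coordinates $n+1,\dots,k$;
- sign changes of the coordinates beyond $k$.

The loss is $C^1$ near $\theta^*$, and its gradient at $\theta^*$ is fixed by these symmetries. The gradient is thus both tangent and orthogonal to the family, so it vanishes.

Write $w_i=a^*u_i^*$ with $a^*=|w_i|$, and let $s^*,v^*$ be the values of $s,v$ at $\theta^*$. Thus $v^*=v_+\mathbf 1_{\le n}+v_-\mathbf 1_{>n}$. Lemma D.1 gives $a^*=a(1+O(1/n))$, $v_\pm=O(a)$ and $|v^*|^2=O(na^2)$. From $(a^*)^2=\alpha^2(1-1/n)+|v^*|^2/n^2$ and (2), we obtain
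$$\alpha=a(1+O(1/n)),\qquad u^*_{ij}:=u_i^*\cdot e_j=\delta_{ij}+O(1/n),\qquad \rho:=u_i^*\cdot u_l^*=O(1/n)\quad(i\ne l).\tag{15}$$

### D.4 A Lower Bound That Is Tight at $\theta^*$

Let $\zeta_0+\zeta_1t$ be the tangent to $\kappa$ at $\rho$, so that $\zeta_0,\zeta_1=O(1/n)$. Put $\beta'=\beta-\zeta_0-\zeta_1\ge1$ and $\pi'=\pi+\zeta_1$. For positive weights, replacing $\kappa$ by this tangent in the interactions between distinct student neurons gives
$$\ell\ge\tilde\ell:=2(s-k)^2+\zeta_0s^2+\pi|v-\mathbf 1|^2+\zeta_1|v|^2+\sum_i\big(\beta'a_i^2-2a_iK(u_i)\big)+\beta k.$$
Equality holds at $\theta^*$, so $\theta^*$ is also a critical point of $\tilde\ell$. Define
$$y=\pi\mathbf 1-\pi'v^*,\qquad\Psi(u)=K(u)+y\cdot u+2k-(2+\zeta_0)s^*.$$
Completing squares,
$$\tilde\ell=\text{const}+(2+\zeta_0)(s-s^*)^2+\pi'|v-v^*|^2+\sum_i\big(\beta'a_i^2-2a_i\Psi(u_i)\big).$$
Criticality means that $\Psi(u_i^*)=\beta'a^*$ and that $u_i^*$ is a critical point of $\Psi$ on the sphere. Therefore every student with positive weights satisfies
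$$\ell-\ell(\theta^*)\ge\pi'|v-v^*|^2+\sum_i(a_i-a^*)^2+2\sum_ia_i\big(\Psi(u_i^*)-\Psi(u_i)\big).\tag{16}$$

We next estimate $y$. For a Lagrange multiplier $\lambda$, we have $\kappa'(u^*_{1j})+y_j=\lambda u^*_{1j}$ for all $j\le k$. Since $y_1=y_2$, subtracting the first two equations gives $\lambda=\pi+o(1)$. Hence $y_j=(\beta+o(1))u^*_{1j}$ for $2\le j\le k$.

By (15), it follows that $y_j=O(1/n)$ and $|y|=O(n^{-1/2})$. The definition of $y$ then gives $v_\pm=1+O(1/n)$. Since $u^*_{12}=(v_+-\alpha)/(na^*)$,
$$\pi'v_+-\pi=-y_2=\frac{\beta(a-1)+o(a)}{na}.\tag{17}$$

Fix a small absolute constant $\eta>0$ with $\kappa(1-2\eta^2)>1.1$. Call a unit vector *far* if its distance from every $\pm e_j$, $j\le k$, exceeds $\eta$.

**Lemma D.2.** *If $\eta$ is small enough, there is an absolute constant $c>0$ such that $\Psi(u_i^*)-\Psi(u)\ge c|u-u_i^*|^2$ whenever $u$ is far or $|u-e_i|\le\eta$.*

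*Proof.* If $u$ is far, then $|u\cdot e_j|\le t_\eta:=1-\eta^2/2$ for all $j\le k$. So $K(u)\le\kappa(t_\eta)/t_\eta^2<\beta$. The claim follows because $K(u_i^*)\to\beta$ and $|y|\to0$.

Near $e_i$, write $u=\sqrt{1-|z|^2}\,e_i+z$ with $z\perp e_i$ and $|z|\le\eta$. Up to an affine function of $z$,
$$\Psi=g(|z|^2)+\sum_{j\le k,\ j\ne i}\kappa(z_j),\qquad g(t)=\kappa(\sqrt{1-t})+y_i\sqrt{1-t}.$$
We have $g'(t)=-\pi/2+O(\sqrt t+1/n)$ and $g''(t)=O(t^{-1/2})$. The first term therefore has Hessian $2g'I+4g''zz^\top=-\pi I+O(\eta+1/n)$ in operator norm, and this Hessian extends continuously to $z=0$. The Hessian of the sum is at most $(2+O(\eta^2))I$.

For small $\eta$, the total Hessian is thus at most $-I$. Since $u_i^*$ is a critical point in this chart, strong concavity gives the claim. ∎

### D.5 Uniqueness

Let $\theta$ be any global minimizer. By Lemma D.1 and the choice of $\eta$, at most one neuron lies within $\eta$ of each pair $\{e_j,-e_j\}$. After relabeling the teacher neurons, each $u_i$ is far or lies within $\eta$ of $\pm e_i$.

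Let $J=\{i:|u_i+e_i|\le\eta\}$. Obtain $\hat\theta$ from $\theta$ by negating the coordinates in $J$ of every incoming vector. Only the term $\pi|v-\mathbf 1|^2$ of the loss changes, so $\ell(\theta)=\ell(\hat\theta)+4\pi\sum_{j\in J}\hat v_j$. Applying (16) and Lemma D.2 to $\hat\theta$ gives
$$0\ge\ell(\theta)-\ell(\theta^*)\ge\pi'|\hat v-v^*|^2+\Delta+4\pi\sum_{j\in J}\hat v_j,\tag{18}$$
where
$$\Delta=\sum_i(a_i-a^*)^2+2c\sum_ia_i|\hat u_i-u_i^*|^2.$$

We have $\hat v-v^*=\sum(a_i-a^*)u_i^*+\sum a_i(\hat u_i-u_i^*)$ and $s=O(na)$. By Cauchy–Schwarz,
$$|\hat v-v^*|^2\le\Big(n+\frac s{2c}\Big)\Delta\le\frac{na}{c'}\,\Delta$$
for an absolute constant $c'>0$. Put $\pi''=\pi'+c'/(na)$. The right side of (18) is then at least
$$\sum_{j\in J}\big[\pi''(\hat v_j-v_+)^2+4\pi\hat v_j\big]\ge|J|\,\frac{4\pi}{\pi''}\,(\pi''v_+-\pi)=|J|\,\frac{4\pi}{\pi''}\cdot\frac{\beta(a-1)+c'+o(a)}{na},$$
where the equality uses (17). The last numerator is positive for large $n$, because $\beta(a-1)+c'\ge\min(\beta,c')\,a$.

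Hence $J$ is empty. Now (18) forces $\Delta=0$, that is, $\theta=\theta^*$. Together with (15) and $v_\pm=1+O(1/n)$, this proves Theorem 5.3. ∎
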